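\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{stheorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathcal{R}_N}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\htau}{\widehat{\tau}_N}

\title{How Small Can the Level of a Bootstrap Ratio Test Be?\\
An Entropy Threshold in Panel Data with Fixed Panel Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common change in the means of $N$ short panels can be tested by the ratio type statistic and the bootstrap of Pe\v{s}tov\'a and Pe\v{s}ta. We ask how small the nominal level may be before this test loses its size in relative terms. The threshold is $e^{-\Hh N}\approx 3.687^{-N}$, where $\Hh$ is the entropy of the Poisson distribution with mean one. For every $a<\Hh$, the true size divided by the nominal level tends to one, uniformly down to the level $e^{-aN}$. For every $a>\Hh$, this quotient grows exponentially, and we find the exact exponent. Near the threshold, the bootstrap tail collapses along a Gaussian profile. Finite variances and bounded densities of the errors suffice, and the constants depend neither on the error distribution, nor on the correlation structure, nor on the panel size. As a by-product, we obtain a local limit theorem for the bootstrapped mean on arbitrary Borel sets of exponentially small volume.
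\end{abstract}

\section{Introduction}
Suppose that $N$ independent panels are observed at $T$ time points, where $T$ is fixed, and that their means may change at one unknown common time. Pe\v{s}tov\'a and Pe\v{s}ta~\cite{PP} test for such a change by a ratio of two CUSUM maxima, in the spirit of~\cite{HHH}, and obtain critical values by resampling whole panels. They prove that the bootstrap and the original statistic have the same weak limit under the null hypothesis. The approach has been extended to dependent, heteroscedastic, and non-stationary panels in~\cite{MPP18,MPP20}. These results justify a fixed significance level $\alpha$. We let $\alpha$ decrease with $N$ and compare the true size with $\alpha$ in \emph{relative} terms.

Relative errors of the bootstrap have been studied for standardized and Studentized means and for smooth functions of means, see~\cite{Hall90,RS}. The bootstrap $t$ test is known to be accurate for $\log(1/\alpha)=o(N^{1/2})$ if the observations are bounded~\cite{FHY}. The same range is reached in~\cite{LS} for sub-Gaussian observations, and under six moments after truncation. For heavier tails, the range depends on the tail of the sampled distribution~\cite{Wood}. All of these are moderate deviation results, and they do not apply to a ratio whose denominator can be close to zero.

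For the ratio test we obtain the range $\log(1/\alpha)\le aN$ under two moments, identify the best constant $a$, and determine the size on the exponential scale beyond it. We know of no earlier result of this kind for the nonparametric bootstrap.

The closest techniques come from random number partitioning, where exponentially small signed sums are counted by the second moment method~\cite{KKLO,BCP}. Entropy thresholds for subset sums appear in~\cite{Merhav}, and Gaussian corrections to an entropy threshold are familiar from random number generation~\cite{Hayashi}. The use of two independent resamples goes back to Hoeffding~\cite{Hoeffding}. We adapt these ideas to the bootstrap tail. The size of the test needs a further argument, because samples of exponentially small probability can no longer be ignored.

\subsection{Motivation}
An association of insurers that screens many lines of business and many regions for a break has to divide the significance level among all the tests. An absolute error $o(1)$ in each size then gives no control of the overall error.

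The ratio statistic makes this question unusual. Its large values are caused by a \emph{small denominator}, which means that a sum over the panels falls into a thin slab around a hyperplane. The bootstrap distribution is discrete, so the issue is whether enough of its atoms fall into the same slab. It has $\binom{2N-1}{N}=4^{N+o(N)}$ atoms, and the heaviest has mass $N!/N^N=e^{-N+o(N)}$, see \cite[Appendix~I]{Hall92}. The threshold turns out to lie strictly between $4^{-N}$ and $e^{-N}$.

\section{Panel change point model}
We work with the model of~\cite{PP},
\[
Y_{i,t}=\mu_i+\delta_i\ind\{t>\tau\}+\sigma\varepsilon_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T,
\]
where $\sigma>0$ and $T\ge4$ is fixed. All theorems below concern the \emph{null hypothesis} $H_0:\tau=T$. Put $d=T-1$ and collect the increments of the $i$-th panel in the vector
\[
\xi_i=[Y_{i,2}-Y_{i,1},\ldots,Y_{i,T}-Y_{i,T-1}]^\top\in\mathbb R^d .
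\]
For $z\in\mathbb R^d$, the vector of its first $d-1$ coordinates is denoted by $z^\circ$.

\begin{assump}\label{A1}
The vectors $[\varepsilon_{i,1},\ldots,\varepsilon_{i,T}]^\top$ are iid with zero mean and finite variances.
\end{assump}

\begin{assump}\label{A2}
The vector $\xi_1$ has a density $f$. Both $f$ and the conditional density of $\xi_{1,d}$ given $\xi_1^\circ$ are bounded by a constant $K$.
\end{assump}

Stationarity within a panel is not needed. Assumption~\ref{A2} holds whenever each error has a bounded conditional density given its predecessors. This covers the iid, AR(1), and GARCH(1,1) errors with normal or $t_5$ innovations simulated in~\cite{PP}. It also implies that $\Sigma=\Var\,\xi_1$ is nonsingular.

\section{Test statistic and asymptotic results}
Let $\overline Y_{i,t}$ and $\widetilde Y_{i,t}$ be the averages of the first $t$ and of the last $T-t$ observations in panel $i$. The \emph{ratio type statistic} of~\cite{PP} is
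\[
\R=\max_{t=2,\ldots,T-2}\frac{\max_{s=1,\ldots,t}\big|\sum_{i=1}^N\sum_{r=1}^s(Y_{i,r}-\overline Y_{i,t})\big|}{\max_{s=t,\ldots,T-1}\big|\sum_{i=1}^N\sum_{r=s+1}^T(Y_{i,r}-\widetilde Y_{i,t})\big|}.
\]
It can be written as
\[
\R=\varrho(S),\qquad S=N^{-1/2}\sum_{i=1}^N\xi_i,
\]
where $\varrho(z)$ is the same ratio computed from a single series with increments $z$. Some denominator vanishes exactly when $z_d=0$, and in that case we put $\varrho(z)=0$. Let $\gamma$ be the normal distribution $\mathsf N(0,\Sigma)$ and
\[
A_x=\{z:\varrho(z)\ge x\},\qquad G(x)=\gamma(A_x),\qquad x>0 .
\]
Thus $G$ is the tail of the limiting distribution in \cite[Theorem~1]{PP}. We first compare it with the true tail.

\begin{theorem}[Tail under null]\label{T1}
Under $H_0$ and Assumptions~\ref{A1} and~\ref{A2}, the function $G$ is continuous, $(1+x)G(x)$ is bounded away from zero and infinity, and
\[
\sup_{x>0}\left|\frac{\P[\R\ge x]}{G(x)}-1\right|\xrightarrow[N\to\infty]{}0 .
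\]
\end{theorem}

The normal approximation is therefore relatively accurate on the whole half-line. The threshold found in the next section is caused by the resampling alone.

\section{Bootstrap and hypothesis testing}\label{sec:boot}
The procedure of~\cite{PP} starts from the change point estimate
\[
\htau=\arg\min_{t=2,\ldots,T}\frac1{v(t)}\sum_{i=1}^N\sum_{s=1}^t(Y_{i,s}-\overline Y_{i,t})^2
\]
with fixed weights $v(t)>0$. The residuals are $Y_{i,t}-\overline Y_{i,\htau}$ for $t\le\htau$ and $Y_{i,t}-\widetilde Y_{i,\htau}$ for $t>\htau$. One draws $N$ rows of residuals with replacement, subtracts the average of the original residual rows, and recomputes the ratio. The result is denoted by $\R^*$.

\begin{assump}\label{A3}
Under $H_0$, the function $t\mapsto v(t)^{-1}\E\sum_{s=1}^t(Y_{1,s}-\overline Y_{1,t})^2$ on $\{2,\ldots,T\}$ has its only minimum at $T$.
\end{assump}

This follows from the monotonicity assumption used in~\cite{PP} for the consistency of $\htau$. It holds, for instance, for iid errors and $v(t)=t^2$.

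Let $W_i$ be the number of times that panel $i$ is drawn. For a vector $w$ of $N$ nonnegative integers with sum $N$, put
\[
p(w)=\P[W=w]=\frac{N!}{N^N\prod_iw_i!},\qquad S(w)=N^{-1/2}\sum_{i=1}^N(w_i-1)\xi_i .
\]
The increments of a row of residuals are $P_{\htau}\xi_i$, where $P_2,\ldots,P_T$ are fixed matrices and $P_T$ is the identity. Hence
\[
\R^*=\varrho\big(P_{\htau}S(W)\big).
\]
Write $\P^*$ for the conditional probability given the data and $G_N^*(x)=\P^*[\R^*\ge x]$. The statistic $\R$ exceeds the $(1-\alpha)$-quantile of the bootstrap distribution exactly when $G_N^*(\R)\le\alpha$. So the \emph{true size} of the test at nominal level $\alpha$ is
\[
\pi_N(\alpha)=\P\big[G_N^*(\R)\le\alpha\big].
\]

The resample that contains each panel once gives the ratio $0/0$, which our convention counts as zero. Discarding this resample would change $G_N^*$ only by a factor $1+o(1)$.

\subsection{Validity of the resampling procedure}
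Let $\Pi$ have the Poisson distribution with mean one, and define
\[
\Hh=1+\E\log\Pi!=1.3048\ldots,\qquad
\V=\Var(\log\Pi!)-\Cov(\log\Pi!,\Pi)^2=0.117\ldots
\]
The constant $\Hh$ is the Shannon entropy of $\Pi$. The standard normal distribution function is denoted by $\Phi$.

\begin{theorem}[Bootstrap tail]\label{T2}
Under $H_0$ and Assumptions~\ref{A1}--\ref{A3}, for every sequence $x_N>0$,
\[
\frac{\P^*[\R^*\ge x_N]}{\P[\R\ge x_N]}-\Phi\left(\frac{\Hh N-\log(1+x_N)}{\sqrt{\V N}}\right)\xrightarrow[N\to\infty]{\P}0 .
\]
\end{theorem}

In particular, the bootstrap tail at $x_N$ is relatively consistent if and only if $\{\Hh N-\log(1+x_N)\}/\sqrt N\to\infty$. The reason is that almost all of the bootstrap mass is carried by about $e^{\Hh N}$ resamples, and these miss a slab of much smaller width than $e^{-\Hh N}$.

Theorem~\ref{T2} does not yet determine the size. It allows an exceptional set of samples of probability $o(1)$, which may be far larger than $\alpha$. The next theorem, our main result, shows that such samples do no harm.

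\begin{theorem}[Size of the bootstrap test]\label{T3}
Under $H_0$ and Assumptions~\ref{A1}--\ref{A3}, for every $0<a<\Hh$,
\[
\sup_{e^{-aN}\le\alpha\le1/2}\left|\frac{\pi_N(\alpha)}{\alpha}-1\right|\xrightarrow[N\to\infty]{}0 .
\]
\end{theorem}

With only two moments, the probability that one panel dominates the sample can be much larger than $e^{-aN}$. However, a panel drawn exactly once cancels from $S(W)$. Hence $j$ outlying panels disappear from the bootstrap statistic with probability at least $e^{-j}$, and the proof shows that this is enough.

\subsection{Size beyond the threshold}\label{sec:beyond}
For $\theta\in[0,1]$, let
\[
q_\theta(k)=\frac{\lambda_\theta^k}{Z_\theta\,(k!)^\theta},\qquad k=0,1,\ldots,
\]
where $\lambda_\theta$ and $Z_\theta$ are chosen so that $q_\theta$ is a probability distribution with mean one. These Conway--Maxwell--Poisson distributions connect the geometric distribution $q_0(k)=2^{-k-1}$ with the Poisson distribution $q_1$. Define
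\[
g(\theta)=\log(Z_\theta/\lambda_\theta)-\theta,\qquad
h_\theta=-\sum_kq_\theta(k)\log q_\theta(k),\qquad
\ell_\theta=1+\sum_kq_\theta(k)\log k! .
\]
Then $g(1)=0$, $h_1=\ell_1=\Hh$, $g(0)=h_0=\log4$, and $\ell_0=1.5078\ldots$

\begin{theorem}[Size exponent]\label{T4}
Under $H_0$ and Assumptions~\ref{A1}--\ref{A3}, for every $a>0$,
\[
-\frac1N\log\pi_N\big(e^{-aN}\big)\xrightarrow[N\to\infty]{}\psi(a):=\inf_{0\le\theta\le1}\{\theta a+g(\theta)\}.
\]
Moreover, $\psi(a)=a$ for $a\le\Hh$, $\psi(a)<a$ for $a>\Hh$, and $\psi(a)=\log4$ for $a\ge\ell_0$.
\end{theorem}

The constant $\Hh$ in Theorem~\ref{T3} is therefore sharp. Beyond it, the test is liberal by an exponential factor, and its size eventually stays at $4^{-N+o(N)}$.

To illustrate, suppose that $m=\lfloor e^{aN}\rfloor$ independent data sets from the same null model are each tested at level $\alpha/m$, with $\alpha$ fixed. By Theorems~\ref{T3} and~\ref{T4}, the probability of at least one rejection tends to $1-e^{-\alpha}$ if $0<a<\Hh$, and to one if $a>\Hh$. For the ratio test, this answers the question on the number of simultaneous tests that~\cite{FHY} asks for the $t$ test.

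\section{Conclusions}
The bootstrap ratio test for short panels keeps its size in relative terms down to exponentially small levels. The boundary is set by the entropy of the resampling scheme, and it is the same for all panel sizes and all error distributions satisfying our assumptions. Beyond the boundary, the critical value is decided by rare resamples, and the true size has the exponent $\psi$.

\subsection{Discussion}
The results concern the exact bootstrap distribution. A Monte Carlo approximation needs many more than $1/\alpha$ replications to reproduce them. They also concern the size only. By Theorem~\ref{T1}, the null quantile is of order $1/\alpha$, so the heavy tail that makes the calibration accurate also makes small levels costly in power.

Two questions are not settled here. Theorem~\ref{T2} describes the bootstrap tail inside the window $\log(1/\alpha)=\Hh N+O(\sqrt N)$, but the size in this window is determined only up to a factor $e^{o(N)}$. Furthermore, Assumption~\ref{A2} excludes lattice data such as claim counts, for which the denominator can vanish with positive probability.

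\appendix
\section{Supporting Theorems}
In this section, $\xi_1,\xi_2,\ldots$ are arbitrary iid vectors in $\mathbb R^d$, $d\ge1$, with zero mean, finite covariance matrix $\Sigma$, and a bounded density $f$. The notation $S$, $S(w)$, $W$, and $\gamma$ is as above. We write $B_M$ for the closed ball of radius $M$ around the origin and $\vol$ for the Lebesgue measure.

\begin{stheorem}[Bootstrap local limit theorem]\label{SA}
Fix $M$. Let $A_N,D_N\subset B_M$ be nonrandom Borel sets of positive volume with $0\notin A_N$. Then
\[
\frac{\P^*[S(W)\in A_N]}{\gamma(A_N)}-\Phi\left(\frac{\Hh N+\log\vol A_N}{\sqrt{\V N}}\right)\to0
\]
in probability, both under $\P$ and under $\P[\,\cdot\mid S\in D_N]$.
\end{stheorem}

The second theorem gives only a lower bound, but with an exponentially small probability of failure.

\begin{stheorem}[Bootstrap mass of a small set]\label{SB}
Fix $\theta\in[0,1]$, $\epsilon\in(0,1)$, and $C_1>0$, and put
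\begin{equation}\label{Lambda}
\Lambda=\exp\{-N[\ell_\theta-h_\theta+(1-\theta)\epsilon]\}.
\end{equation}
There are $c,\eta>0$ and, for all large $N$, an event $\Omega_N$ with $\P[\Omega_N^c]\le e^{-2N}$ such that the following holds. For every $I\subset\{1,\ldots,N\}$ with $n=|I|\ge N/2$ and every Borel set $A\subset B_1$ of positive volume, there is an event $\mathcal B(I,A)$, determined by $\{\xi_i\}_{i\in I}$, with
\[
\P[\mathcal B(I,A)]\le e^{-(h_\theta-\epsilon)n}/\vol A .
\]
On $\Omega_N\setminus\mathcal B(I,A)$, the conditions
\begin{equation}\label{tame}
\sum_{i\in I}|\xi_i|^2\le C_1N,\qquad\max_{i\in I}|\xi_i|\le\eta\sqrt N
\end{equation}
imply $\P^*[S(W)\in A]\ge c\,e^{-(N-n)}\Lambda\vol A$.
\end{stheorem}

Note that $\Lambda=1$ for $\theta=1$.

\section{Proofs}
Throughout, $N$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $N$, $x$, $\alpha$, $w$, or the sets involved. Three published results are used.
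\begin{enumerate}
\item[(F1)] The density of $S$ converges uniformly to the density $\varphi$ of $\gamma$ \cite[Theorem~19.1]{BR}.
\item[(F2)] If $X_i$ are independent with densities bounded by $K$ and $\sum_ia_i^2=1$, then $\sum_ia_iX_i$ has a density bounded by $\sqrt2K$ \cite[Theorem~1.2]{RV}.
\item[(F3)] If $F$ grows at most exponentially, then $N^{-1/2}\sum_i\{F(W_i)-\E F(\Pi)\}$ is asymptotically centered normal with variance $\Var F(\Pi)-\Cov(F(\Pi),\Pi)^2$ \cite{Holst}.
\end{enumerate}
By Stirling's formula and (F3) with $F(k)=\log k!$,
\begin{equation}\label{clt}
\frac{-\log p(W)-\Hh N}{\sqrt{\V N}}\quad\text{converges in distribution to }\mathsf N(0,1).
\end{equation}
Entropy is at most cross entropy, so
\begin{equation}\label{gibbs}
h_{\theta'}\le\theta\ell_{\theta'}+g(\theta)\quad\text{for all }\theta,\theta'\in[0,1],\text{ with equality for }\theta=\theta'.
\end{equation}
In particular, $h_\theta\le\ell_\theta$ and $h_\theta\le\log4<2$.

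For resamples $w,w'$, write $u_i=w_i-1$ and $u_i'=w_i'-1$. Call $w$ \emph{regular} if $\max_iw_i\le\log N$, $|N^{-1}\sum_iu_i^2-1|\le N^{-1/4}$, and each of the values $u_i=0$ and $u_i=-1$ occurs at least $N/3$ times. Call a pair $(w,w')$ \emph{regular} if both members are regular, $|N^{-1}\sum_iu_iu_i'|\le N^{-1/4}$, and each of the patterns $(u_i,u_i')=(0,0),(-1,0),(0,-1)$ occurs at least $N/10$ times.

A random resample, or a pair of independent ones, is irregular with probability $O(N^{-k})$ for every $k$. Indeed, for independent Poisson weights this follows by truncation at $\log N$ and Hoeffding's inequality, since $e^{-1}>1/3$ and $e^{-2}>1/10$. Conditioning a vector of weights to have sum $N$ costs at most a factor $e\sqrt N$.

\begin{lemma}\label{L1}
Let $x>0$ and $M,M'\ge1$. The following bounds hold with constants not depending on $M$ and $M'$.
\begin{enumerate}
\item[(a)] Both $\gamma(A_x\cap B_1)$ and $\P[S\in A_x\cap B_1]$ are at least $c/(1+x)$.
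\item[(b)] Let $Z$ be $S$, or $S(w)$, or a vector with distribution $\gamma$. Then $\P[Z\in A_x]\le C/(1+x)$. Moreover, $\P[Z\in A_x\setminus B_M]\le C/\{M(1+x)\}$, provided that $w$ is regular when $Z=S(w)$.
\item[(c)] If $x\ge1$ and an event $E$ is determined by $\{\xi_i\}_{i\le N/2}$ or by $\{\xi_i\}_{i>N/2}$, then $\P[E,\ \R+1\ge x]\le C\P[E]^{1/2}/x$.
\item[(d)] Uniformly in $x\ge1$, we have $x\,\P[\htau\ne T,\ \R+1\ge x]\to0$.
\item[(e)] Let $D=A_x\cap B_M$. Then $\P[S(w)\in A_x\mid S\in D]\le CMN^{3/2}/(1+x)$ for every $w$, and $\P[S(w)\in A_x\setminus B_{M'}\mid S\in D]\le CM/\{M'(1+x)\}$ for regular $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each denominator of $\varrho(z)$, twice the partial sum with $s=T-1$ minus the one with $s=T-2$ equals $z_d$. Thus each denominator is at least $|z_d|/3$, and for $t=T-2$ it equals $|z_d|/2$. In the same way, each numerator is at least $|z_1|/3$. The numerators depend only on $z^\circ$. Hence
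\begin{equation}\label{geom}
\frac{2|z_1|}{3|z_d|}\le\varrho(z)\le\frac{C|z^\circ|}{|z_d|},\qquad z_d\ne0 .
\end{equation}
The lower bound gives $\vol(A_x\cap B_1)\ge c/(1+x)$, and (a) follows with the help of (F1).

For $x\le2$, parts (b), (c), and (e) follow from (a) and Markov's inequality. Let $x>2$. By~\eqref{geom}, every $z\in A_{x-1}$ satisfies $|z_d|\le C|z^\circ|/x$ and $|z|\le C|z^\circ|$. Condition on all $\xi_i^\circ$. The variables $\xi_{i,d}$ remain independent, with densities bounded by $K$.

(b) If $u=0$, then $S(w)=0\notin A_x$. Otherwise put $\varsigma=|u|/\sqrt N$ for $Z=S(w)$, and $\varsigma=1$ in the other two cases. By (F2), the conditional density of $Z_d$ is at most $C/\varsigma$. In the normal case we condition on $Z^\circ$ instead. The two probabilities are thus at most
\[
\frac{C\,\E|Z^\circ|}{\varsigma x}\qquad\text{and}\qquad\frac{C\,\E[|Z^\circ|\ind\{|Z^\circ|\ge cM\}]}{\varsigma x}.
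\]
Now use $\E|Z^\circ|^2\le C\varsigma^2$, and $\varsigma\le2$ for regular $w$.

(c) Condition also on the half of the sample that determines $E$. By (F2) for the other half, $S_d$ still has a bounded density. The probability is at most $C\E[|S^\circ|\ind_E]/x$, and the Cauchy--Schwarz inequality applies.

(d) If $\htau\ne T$, then in at least one half of the sample the criterion at some $t<T$ is no larger than at $T$. By Assumption~\ref{A3} and the law of large numbers, this has probability $o(1)$. Apply (c).

(e) We may assume $u\ne0$. Choose $i,j$ with $u_i\ne u_j$. The map $(\xi_{i,d},\xi_{j,d})\mapsto(S_d,S(w)_d)$ has Jacobian at least $1/N$ in absolute value, so the conditional joint density of $(S_d,S(w)_d)$ is at most $K^2N$. For regular $w$, this density is at most $C$: apply (F2) first to $S(w)_d$, and then to the part of $S_d$ with $u_i=0$. Integrate the density over
\[
|S_d|\le CM/x,\qquad|S(w)_d|\le C|S(w)^\circ|/x,
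\]
take expectations as in (b), using $\varsigma\le\sqrt N$ in general, and divide by $\P[S\in D]\ge c/x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
The bounds on $G$ follow from Lemma~\ref{L1}(a),(b). For each $t$, the numerator and the denominator depend on disjoint sets of coordinates. So $\{\varrho=x\}$ lies in finitely many hyperplanes, and $G$ is continuous with $G(0+)=1$. By (F1), $\P[S\in A]/\gamma(A)\to1$ uniformly over Borel sets $A\subset B_M$ of positive volume. By Lemma~\ref{L1}(b), the set $A_x\setminus B_M$ has probability at most $CG(x)/M$ under both distributions. Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Write $x=x_N$. With probability tending to one, $\htau=T$ and hence $G_N^*(x)=\P^*[S(W)\in A_x]$. Lemma~\ref{L1}(b), applied separately to regular and irregular $w$, gives
\[
\E\,\P^*[S(W)\in A_x\setminus B_M]\le\{C/M+o(1)\}G(x).
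\]
For fixed $M$, we have $\log\vol(A_x\cap B_M)=-\log(1+x)+O(1)$ and $1-C/M\le\gamma(A_x\cap B_M)/G(x)\le1$. Apply Theorem~\ref{SA} to $A_x\cap B_M$, use Theorem~\ref{T1}, and let $M\to\infty$.
\end{proof}

The next lemma controls the samples whose bootstrap tail is much too light.

\begin{lemma}\label{L2}
Fix $\theta\in[0,1]$, $\epsilon\in(0,1)$, and $b\ge1$, and let $\Lambda$ be as in~\eqref{Lambda}. Then, for all large $N$, all $x\ge1$, and all $y>0$,
\[
\P\big[\R+1\ge x,\ G_N^*(2x)\le y\Lambda/x\big]\le Cy^b/x+e^{-(h_\theta-3\epsilon)N}.
\]
\end{lemma}

\begin{proof}
Since $\P[\R+1\ge x]\le C/x$, it suffices to treat $y$ below a small constant, and we may increase $b$. Choose $\beta\in(0,1/4)$ so small that the number of subsets of $\{1,\ldots,N\}$ with at most $\beta N+1$ elements is at most $e^{(\epsilon-2\beta)N}$. Assume that $b\beta\ge3$. Put $C_1=e^{4b+2}\E|\xi_1|^2$ and take $\eta$ from Theorem~\ref{SB}.

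\emph{Outlying panels.} For an integer $j$ with $C_1/\eta^2\le j\le\beta N$, let
\[
X_i=\min\{j|\xi_i|^2/(C_1N),1\},\qquad E_j=\Big\{\sum_iX_i>j\Big\}.
\]
We have $\E e^{(4b+2)X_i}\le1+e^{4b+2}\E X_i\le1+j/N$. So the sum of the $X_i$ over either half of the sample exceeds $j/2$ with probability at most $e^{-2bj}$. Lemma~\ref{L1}(c) yields
\begin{equation}\label{Ej}
\P[E_j,\ \R+1\ge x]\le Ce^{-bj}/x .
\end{equation}
Let $i_0$ maximize $|\xi_i^\circ|$, let $J=\{i_0\}\cup\{i:X_i=1\}$, and let $I$ be the complement of $J$. Outside $E_j$, we have $|J|\le j+1$, and $I$ satisfies~\eqref{tame}.

\emph{Lower bound for the bootstrap tail.} For $k=2,\ldots,T$, put $A^k=\{z\in B_1:\varrho(P_kz)\ge2x\}$. The first coordinate of $P_kz$ is $z_1$. The last one is $z_d$ if $k\ne d$, and $-\sum_{l<d}lz_l/d$ if $k=d$. These two linear forms are linearly independent, because $d\ge3$. Hence $\vol A^k\ge c/x$ by~\eqref{geom}. Whatever the value of $\htau$, Theorem~\ref{SB} gives
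\begin{equation}\label{low}
G_N^*(2x)\ge c_0e^{-j}\Lambda/x\quad\text{outside}\quad E_j\cup\Omega_N^c\cup\bigcup_k\mathcal B(I,A^k),
\end{equation}
with a constant $c_0>0$.

\emph{The exceptional events.} Let $x\ge2$. On $\{\R+1\ge x\}$, the upper bound in~\eqref{geom} gives
\begin{equation}\label{i0}
\Big|\sum_{l=1}^N\xi_{l,d}\Big|\le CN|\xi_{i_0}^\circ|/x .
\end{equation}
Take a union bound over all possible values of $J$, $i_0\in J$, and $k$. For fixed values, the event $\mathcal B(I,A^k)$ does not involve $\xi_{i_0}$ and has probability at most $Cx\,e^{-(h_\theta-\epsilon)N+2\beta N}$. Given all the other panels, \eqref{i0} has probability at most $CN/x$ by Assumption~\ref{A2}. The factors $x$ cancel, and
\[
\P\Big[E_j^c\cap\bigcup_k\mathcal B(I,A^k),\ \R+1\ge x\Big]\le CN^2e^{-(h_\theta-2\epsilon)N}.
\]
For $1\le x<2$, the same bound holds without using~\eqref{i0}.

Finally, take $j=\min\{\lfloor\beta N\rfloor,\lfloor\log(c_0/y)\rfloor-1\}$, which is admissible for small $y$ and large $N$. Then $c_0e^{-j}>y$ and $e^{-bj}\le Cy^b+Ce^{-3N}$. The claim follows from~\eqref{Ej}, \eqref{low}, and the last display.
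\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $\alpha=\alpha_N\in[e^{-aN},1/2]$ be an arbitrary sequence. Fix $\omega,y_0\in(0,1)$ and choose $x_\pm>0$ with $G(x_\pm)=(1\pm\omega)\alpha$. Then $1+x_\pm$ is of exact order $1/\alpha$. For the sets $A_{x_\pm}\cap B_M$, the term $\Phi(\cdot)$ in Theorem~\ref{SA} therefore tends to one.

\emph{Rejections with a small statistic.} If the test rejects and $x\le\R+1<2x$, then $G_N^*(2x)\le\alpha$. Apply Lemma~\ref{L2} with $\theta=1$, $b=2$, $3\epsilon<\Hh-a$, and $y=\alpha x$. Summing over the $O(N)$ values $x=1,2,4,\ldots$ not exceeding $y_0/\alpha$, we get
\[
\P[\text{rejection},\ \R+1\le y_0/\alpha]\le C\sum_x\alpha^2x+O(N)e^{-(\Hh-3\epsilon)N}\le\{Cy_0+o(1)\}\alpha .
\]

\emph{The remaining rejections.} By Theorem~\ref{T1}, $\P[\R\ge x_+]=\{1+\omega+o(1)\}\alpha$. By Lemma~\ref{L1}(b),(d), the part of $\{\R+1>y_0/\alpha\}$ on which $|S|>M$ or $\htau\ne T$ has probability at most $\{C/(y_0M)+o(1)\}\alpha$. What is left is the event that $\htau=T$ and $S$ belongs to
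\[
D=\{z\in B_M:\ y_0/\alpha-1<\varrho(z)<x_+\}.
\]
We have $\P[S\in D]\le C\alpha/y_0$, and we may assume $\vol D>0$. On this event,
\[
G_N^*(\R)\ge\P^*[S(W)\in A_{x_+}\cap B_M].
\]
For large $M$, we have $\gamma(A_{x_+}\cap B_M)\ge(1+\omega/2)\alpha$. By Theorem~\ref{SA}, the right-hand side then exceeds $\alpha$ with probability tending to one, conditionally on $S\in D$. So this event contributes $o(\alpha)$ to the size. Altogether,
\[
\limsup_{N\to\infty}\pi_N(\alpha)/\alpha\le1+\omega+Cy_0+C/(y_0M).
\]
Let $M\to\infty$ and then $y_0,\omega\to0$.

\emph{Lower bound.} Now let $D=A_{x_-}\cap B_M$, so that $\P[S\in D]\ge(1-\omega)\{1-C/M-o(1)\}\alpha$. Condition on $S\in D$. By Lemma~\ref{L1}(a),(d), $\htau=T$ with probability tending to one, and then
\[
G_N^*(\R)\le\P^*[S(W)\in A_{x_-}\cap B_{M'}]+\P^*[S(W)\in A_{x_-}\setminus B_{M'}].
\]
By Theorem~\ref{SA}, the first term is at most $(1-\omega/2)\alpha$ with probability tending to one. By Lemma~\ref{L1}(e), the second has expectation at most $\{CM/M'+o(1)\}\alpha$. Markov's inequality shows that the conditional probability of rejection is at least $1-CM/(\omega M')-o(1)$. Let $N\to\infty$, then $M'\to\infty$, then $M\to\infty$, and finally $\omega\to0$.
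\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
\emph{Properties of $\psi$.} The mean of the distribution proportional to $\lambda^k/(k!)^\theta$ is strictly increasing in $\lambda$. The series involved converge uniformly near each point $(\theta,\lambda_\theta)$, including $(0,1/2)$. Hence $\lambda_\theta$ and $\ell_\theta$ are continuous on $[0,1]$. The function $\psi$ is Lipschitz, and $\psi(a)\le\min\{a,\log4\}$.

For $a\le\Hh$, inequality~\eqref{gibbs} with $\theta'=1$ gives $\theta a+g(\theta)\ge\Hh-\theta(\Hh-a)\ge a$. For $a\ge\ell_0$, the same inequality with $\theta'=0$ gives $\theta a+g(\theta)\ge\log4$. For $a>\Hh$, choose $\theta<1$ with $\ell_\theta<a$. Then
\[
\psi(a)\le\theta(a-\ell_\theta)+h_\theta\le\theta a+(1-\theta)\ell_\theta<a .
\]

\emph{Upper bound for the size.} Put $\alpha=e^{-aN}$. For $a\le\Hh$, the bound follows from Theorem~\ref{T3} and the monotonicity of $\pi_N$. For $a>\Hh$, take $\theta$ with $\ell_\theta<a$, a small $\epsilon<a-\ell_\theta$, and $b\ge1$ with $b(a-\ell_\theta-\epsilon)\ge2$. Apply Lemma~\ref{L2} to the values $x=1,2,4,\ldots$ not exceeding $e^{h_\theta N}$, with
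\[
y=\alpha x/\Lambda\le e^{-(a-\ell_\theta-\epsilon)N}.
\]
This gives
\[
\pi_N(\alpha)\le\P\big[\R+1\ge e^{h_\theta N}\big]+O(N)e^{-(h_\theta-3\epsilon)N}=O(N)e^{-(h_\theta-3\epsilon)N}.
\]
Thus $\liminf_N-N^{-1}\log\pi_N(\alpha)\ge h_\theta$ whenever $\ell_\theta<a$. If $a>\ell_0$, take $\theta=0$. Otherwise, every $a'\in(\Hh,a)$ equals $\ell_\theta$ for some $\theta$, and then $h_\theta=\theta a'+g(\theta)\ge\psi(a')$. Let $a'\uparrow a$.

\emph{Lower bound for the size.} Let $r>\psi(a)$ and choose $\theta$ with $r>\theta a+g(\theta)$. Since $\sum_w\prod_iq_\theta(w_i)\le1$,
\[
\sum_wp(w)^\theta\le(N!/N^N)^\theta(Z_\theta/\lambda_\theta)^N\le e\sqrt N\,e^{g(\theta)N}.
\]
Put $x=e^{rN}$ and condition on $S\in A_x\cap B_1$. If $\P^*[S(W)\in A_x]>\alpha$, then subadditivity gives $\sum_wp(w)^\theta\ind\{S(w)\in A_x\}\ge\alpha^\theta$, and this holds for $\theta=0$ as well. By Lemma~\ref{L1}(e) and Markov's inequality, this event has conditional probability at most
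\[
CN^2e^{(\theta a+g(\theta)-r)N}\to0 .
\]
By Lemma~\ref{L1}(a),(d), the conditional probability of $\htau\ne T$ also tends to zero. Outside these two events the test rejects. Hence $\pi_N(\alpha)\ge ce^{-rN}$ by Lemma~\ref{L1}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{SA}]
Write $A=A_N$ and $\P'=\P[\,\cdot\mid S\in D_N]$. It is enough to treat $\P'$. The unconditional statement follows by taking for $D_N$ a large fixed ball.

\emph{Joint densities.} Along any sequence of regular pairs, the vectors $a_i=[1,u_i,u_i']^\top/\sqrt N$ satisfy $\max_i|a_i|\to0$, and $\sum_ia_ia_i^\top$ tends to the identity matrix. By the Lindeberg theorem, the characteristic function of $(S,S(w),S(w'))$, which is
\[
\prod_{i=1}^N\widehat f\big((t_0+u_it_1+u_i't_2)/\sqrt N\big),
\]
converges pointwise to that of $\gamma\otimes\gamma\otimes\gamma$. Its modulus is at most
\[
k_N(t_0)\,k_N(t_0-t_1)\,k_N(t_0-t_2),\qquad k_N(t)=|\widehat f(t/\sqrt N)|^{N/10}.
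\]
For $|t|\le\sqrt N$, we have $k_N(t)\le e^{-c|t|^2}$. The integral of $k_N$ over $|t|>\sqrt N$ tends to zero, because $\widehat f\in L^2$ and $\sup_{|t|\ge1}|\widehat f(t)|<1$. So the characteristic functions converge in $L^1$, and the joint densities converge uniformly to $\varphi\otimes\varphi\otimes\varphi$. The same argument applies to $(S,S(w))$ for regular $w$. As $\varphi$ is bounded away from zero on $B_M$,
\begin{equation}\label{pairs}
\P'[S(w)\in A]=\{1+o(1)\}\gamma(A),\qquad\P'[S(w)\in A,\ S(w')\in A]=\{1+o(1)\}\gamma(A)^2,
\end{equation}
uniformly over regular resamples and regular pairs, respectively.

For any $u\ne0$, the rows $(1,\ldots,1)$ and $u$ are linearly independent, so they have a nonzero integer minor. Hence $(S,S(w))$ has a density at most $CN^d$, and the first probability in~\eqref{pairs} is at most $CN^d\gamma(A)$. Likewise, the second is at most $CN^{3d/2}\gamma(A)^2$ whenever $u$ and $u'$ are linearly independent.

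\emph{Negligible resamples.} Consider the sum
\[
\frac{\P^*[S(W)\in A]}{\gamma(A)}=\sum_w\frac{p(w)\ind\{S(w)\in A\}}{\gamma(A)} .
\]
The term with $u=0$ vanishes, since $0\notin A$. The other irregular terms have total expectation $o(1)$. There are at most $1/(N\vol A)$ regular $w$ with $p(w)>N\vol A$. By~\eqref{pairs}, all their terms vanish with probability $1-O(1/N)$. The regular terms with $\vol A/N<p(w)\le N\vol A$ have total expectation $o(1)$, by~\eqref{pairs} and~\eqref{clt}.

\emph{Second moment.} Let $X$ be the sum over the regular $w$ with $p(w)\le\vol A/N$, and let $m_N$ be their total probability. By~\eqref{clt},
\[
m_N=\Phi\big((\Hh N+\log\vol A)/\sqrt{\V N}\big)+o(1).
\]
By~\eqref{pairs}, $\E'X=m_N+o(1)$. In $\E'X^2$, the regular pairs contribute at most $m_N^2+o(1)$, and the irregular pairs with linearly independent $u,u'$ contribute $o(1)$. Every nonzero $u'$ has smallest entry $-1$, so at most two of them are proportional to a given $u$. The proportional pairs therefore contribute at most $C\vol A/\{N\gamma(A)\}=O(1/N)$. Thus $\E'(X-m_N)^2\to0$.
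\end{proof}

\begin{proof}[Proof of Theorem~\ref{SB}]
We drop the index $\theta$.

\emph{Step 1: Change of measure.} Let $U_i+1$, $i\in I$, be iid with distribution $q$, and let $Q$ be the distribution of $U$. Put $S_u=N^{-1/2}\sum_{i\in I}u_i\xi_i$. Let $\mathcal U$ consist of all $u\in\{-1,0,1,\ldots\}^I$ such that
\[
\sum_iu_i=0,\qquad\#\{i:u_i=-1\}\ge\frac{q(0)n}2,\qquad\Big|\frac1n\sum_i\log(u_i+1)!-(\ell-1)\Big|\le\frac\epsilon4 .
\]
All moments of $\log(U_i+1)!$ are finite. So the last two conditions fail with $Q$-probability $O(N^{-k})$ for every $k$.

For $u\in\mathcal U$, let $w_i=u_i+1$ on $I$ and $w_i=1$ elsewhere. We have
\[
Q(u)=e^{-n(g(\theta)+\theta)}\prod_i(w_i!)^{-\theta},\qquad h=\theta\ell+g(\theta),\qquad N!/N^N\ge\sqrt Ne^{-N}.
\]
Together with $h\le\ell$, these relations give
\begin{equation}\label{tilt}
Q(u)\le e^{-(h-\epsilon/4)n},\qquad p(w)\ge\sqrt N\,e^{-(N-n)}\Lambda\,Q(u).
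\end{equation}
It remains to bound $\sum_{u\in\mathcal U}Q(u)\ind\{S_u\in A\}$ from below by $c\vol A/\sqrt N$.

Fix a continuous even function $\chi:\mathbb R^d\to[0,1]$ that equals one on $B_1$ and vanishes outside $B_2$. For a constant $L\ge1$ chosen below, write $\ind_A=F_{\rm lo}+F_{\rm hi}$, where
\[
F_{\rm lo}(y)=(2\pi)^{-d}\int\chi\big(t/(L\sqrt N)\big)\int_Ae^{\mathrm i t^\top(y-z)}\,dz\,dt .
\]
Then $|F_{\rm lo}|\le CN^{d/2}\vol A$ and $\int F_{\rm hi}^2\le\vol A$. The Fourier transform of $F_{\rm hi}$ is bounded by $\vol A$ and vanishes for $|t|\le L\sqrt N$.

\emph{Step 2: High frequencies.} Let $\Delta=\sum_{u\in\mathcal U}Q(u)F_{\rm hi}(S_u)$. We show that, for a suitable $L$,
\begin{equation}\label{high}
\E\Delta^2\le CN^{d/2}e^{-(h-\epsilon/2)n}\vol A .
\end{equation}
Take a large integer $m$ and a small $\delta>0$, and put $\zeta=2/m+\delta(m+2)^2$. For $u,u'\in\mathcal U$, call a pattern in $\{-1,\ldots,m\}^2$ \emph{frequent} if it equals $(u_i,u_i')$ for at least $\delta n$ indices. Each of $u$ and $u'$ has at most $n/m$ entries above $m$. So all but at most $\zeta n$ indices carry a frequent pattern.

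Suppose first that no two frequent patterns are linearly independent. If $\zeta<q(0)/2$, some frequent pattern has the form $(-1,k)$. Then $u_i'=-ku_i$ for all but at most $\zeta n$ indices. On the remaining indices, the numbers $u_i'+1$ are nonnegative with sum at most $n$. Given $u$, the number of such $u'$ is therefore at most
\[
(m+2)\binom n{\lfloor\zeta n\rfloor}\binom{n+\lfloor\zeta n\rfloor}{\lfloor\zeta n\rfloor}\le e^{\epsilon n/4},
\]
once $m$ and $\delta$ are fixed so that $\zeta$ is small enough. Each $S_u$ has a density at most $CN^{d/2}$. By the Cauchy--Schwarz inequality, $|\E F_{\rm hi}(S_u)F_{\rm hi}(S_{u'})|\le CN^{d/2}\vol A$. In view of~\eqref{tilt}, these pairs contribute no more than the right-hand side of~\eqref{high}.

Suppose next that $(a_1,a_2)$ and $(b_1,b_2)$ are linearly independent frequent patterns. By Parseval's identity,
\[
|\E F_{\rm hi}(S_u)F_{\rm hi}(S_{u'})|\le(\vol A)^2N^d\iint_{|t|\ge L}\prod_{i\in I}|\widehat f(u_it+u_i't')|\,dt\,dt' .
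\]
Substitute $y=a_1t+a_2t'$ and $y'=b_1t+b_2t'$. The determinant $a_1b_2-a_2b_1$ is a nonzero integer, so $|t|\le2m\max\{|y|,|y'|\}$. The product is thus at most
\[
\rho^{\delta n-2}|\widehat f(y)|^2|\widehat f(y')|^2,\qquad\rho=\sup_{|y|\ge L/(2m)}|\widehat f(y)| .
\]
By the Riemann--Lebesgue lemma, we can fix $L$ with $\rho^\delta\le e^{-3}$. As $\widehat f\in L^2$, these pairs contribute at most $CN^de^{-3n}\vol A$. This proves~\eqref{high}.

\emph{Step 3: The event $\Omega_N$.} Choose $M\ge1$ with $2\P[|\xi_1|>M]^{1/8}\le e^{-3}$, and put $\beta=1/\{8(LM+1)\}$. Let $\Omega_N$ be the event that at most $N/8$ sample points lie outside $B_M$ and that no slab of width $\omega$ contains more than $\beta N$ sample points of $B_M$.

By compactness, there is a finite family of slabs of width $3\omega$ such that, inside $B_M$, every slab of width $\omega$ is contained in one of them. Each member, intersected with $B_M$, has probability at most $C\omega$. It contains more than $\beta N$ points with probability at most $2^N(C\omega)^{\beta N}$. Hence $\P[\Omega_N^c]\le e^{-2N}$ for a sufficiently small fixed $\omega\in(0,1)$.

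Let $\|y\|$ be the distance from $y\in\mathbb R$ to $2\pi\mathbb Z$. We claim that, on $\Omega_N$,
\begin{equation}\label{spread}
\sum_{i\in I}\|r+t^\top\xi_i\|^2\ge cN(r^2+|t|^2),\qquad|r|\le\pi,\quad|t|\le2L .
\end{equation}
If $|t|\le|r|/(2M)$, then $\|r+t^\top z\|\ge|r|/2$ for all $z\in B_M$. Otherwise, the points $z\in B_M$ with $\|r+t^\top z\|\le\omega|t|/2$ lie in at most $LM+1$ slabs of width $\omega$. In both cases, at least $3N/4$ indices satisfy $\|r+t^\top\xi_i\|\ge c(|r|+|t|)$. At least $N/4$ of them belong to $I$, and~\eqref{spread} follows.

\emph{Step 4: Low frequencies.} Fix a sample in $\Omega_N$ that satisfies~\eqref{tame}. Let $\widehat q$ and $\nu$ be the characteristic function and the variance of $U_i$. Fourier inversion gives
\[
\E_Q\Big[\ind\Big\{\sum_iU_i=0\Big\}F_{\rm lo}(S_U)\Big]=\frac1{\sqrt N}\int_A\kappa(z)\,dz,
\]
where
\[
\kappa(z)=(2\pi)^{-d-1}\int_{|r|\le\pi\sqrt N}\int e^{-\mathrm it^\top z}\,\chi\Big(\frac t{L\sqrt N}\Big)\prod_{i\in I}\widehat q\Big(\frac{r+t^\top\xi_i}{\sqrt N}\Big)\,dt\,dr .
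\]
Since $q(0),q(1)>0$, we have $|\widehat q(y)|\le e^{-c\|y\|^2}$. By~\eqref{spread}, the modulus of the integrand is at most $e^{-c(r^2+|t|^2)}$.

Let $\Gamma$ be the matrix of the quadratic form $N^{-1}\sum_{i\in I}(r+t^\top\xi_i)^2$. By~\eqref{spread} and~\eqref{tame}, its eigenvalues lie in $[c,1+C_1]$. On each fixed ball of values $(r,t)$, Taylor's formula and~\eqref{tame} show that the product differs from the characteristic function of $\mathsf N(0,\nu\Gamma)$ by $O(\eta+N^{-1/2})$. The density of this normal distribution at the points $(0,z)$, $z\in B_1$, is at least a constant $4c_2>0$ that does not depend on $\eta$. Hence $\kappa\ge3c_2$ on $B_1$, if $\eta$ is small and $N$ is large.

Restricting the expectation to $U\in\mathcal U$ changes it by $O(N^{-k})N^{d/2}\vol A$ for every $k$. Therefore
\[
\sum_{u\in\mathcal U}Q(u)F_{\rm lo}(S_u)\ge2c_2\vol A/\sqrt N .
\]
Define $\mathcal B(I,A)=\{|\Delta|>c_2\vol A/\sqrt N\}$. This event is determined by $\{\xi_i\}_{i\in I}$. By~\eqref{high} and Chebyshev's inequality, its probability is at most $e^{-(h-\epsilon)n}/\vol A$ for large $N$. Outside it, $\sum_{u\in\mathcal U}Q(u)\ind\{S_u\in A\}\ge c_2\vol A/\sqrt N$, and~\eqref{tilt} completes the proof.
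\end{proof}

\end{document}
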